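# The cost of a numerical guarantee: lower and upper bounds for probabilistic δ-reachability of black-box models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an algorithm must ask of a δ-complete decision procedure to enclose a bounded reachability probability within $\epsilon$, when it sees the dynamics only through that procedure. We charge for the copies of the dynamics and the quantified bits in each query. Solver time and model-independent computation are free.

Our bounds concern one-mode systems with $d+1$ uniform parameters, driven by an unknown function of $d$ of them. Suppose this function has $r$ bounded derivatives and queries have $j$ quantifier blocks, with $d,r,j$ fixed. Up to a factor $O(\log^2(1/\epsilon))$, the optimal cost is $\epsilon^{-d/(j(r+d)-d)}$ for deterministic algorithms and $\epsilon^{-d/(j(r+d))}$ for randomised ones. The second rate is attained by enclosures that are always correct, and confidence intervals cannot beat it.

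For existential queries and $L$-Lipschitz functions, with $L\ge 64d^2$ and small $\epsilon\ge L^{-d/8}$, we find the price of the guarantee up to absolute constants. Always-correct enclosures need $\Theta(d\log L/\epsilon)$ copies, confidence intervals need $\Theta(1/\epsilon)$, and deterministic algorithms need exponentially many in $d$.

## 1 Introduction

Hybrid systems model software that interacts with a physical process. Their parameters, such as the response rate of a patient or the deceleration of a car, are often known only through a distribution or a range. Safety analysis then asks for the probability of reaching an unsafe state within a bounded number of steps.

Monte Carlo simulation estimates this probability within $\epsilon$ from $O(\epsilon^{-2})$ runs, whatever the number of random parameters, but its answer may be wrong. Shmarov and Zuliani [19] proposed an algorithm, ProbReach, that returns a numerically guaranteed enclosure. It covers the parameter space with boxes, asks a δ-complete decision procedure [9] whether each box is entirely safe or entirely unsafe, and splits the undecided boxes. With $l\ge2$ random parameters and a generic smooth boundary between safe and unsafe values, it makes about $\epsilon^{-(l-1)}$ calls.

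A decision procedure can do far more than test one box. A sentence may compare many trajectories, search all boxes at once, or alternate quantifiers. Classical lower bounds for integration count function evaluations, so they do not apply to such queries. We ask how far the approach of [19] can be pushed when all these queries are allowed, and how much of its cost is due to the guarantee.

Our contributions, for algorithms that see the model only through the solver, are as follows:

- We give a randomised procedure that shrinks the ProbReach enclosure and keeps its guarantee. It applies to any hybrid system with a bounded parameter domain, computable box probabilities and sound box tests (Theorem 5).
- For existential queries on a family of high-dimensional Lipschitz systems, we prove that the guarantee multiplies the required number of model copies by $\Theta(d\log L)$ (Theorem 7).
- For a family of smooth systems in fixed dimension, possibly with nondeterministic parameters, we find the optimal exponent for every number of quantifier blocks (Theorem 9). With one bounded derivative and no nondeterminism, ProbReach is optimal up to a logarithm among deterministic algorithms with existential queries. Either randomisation or one more quantifier block brings its exponent from $l-1$ to below 1.

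The upper bounds concern the information obtained from the solver. We make no claim about running time.

**Related Work.** For integration from point evaluations, the optimal costs are $\epsilon^{-d/r}$ deterministically and $\epsilon^{-2d/(2r+d)}$ with randomisation [3]. For quantum algorithms the cost is $\epsilon^{-d/(r+d)}$ [15]. We borrow the bump functions and control variates of this literature. Bernard et al. [5] prove that $\epsilon^{-(l-1)}$ point evaluations are optimal for deterministic bounds on a Lipschitz failure probability. Our lower bounds allow quantified queries, each of which may depend on the whole function.

Approximate counting with oracles goes back to Stockmeyer [20], and was carried over to SMT, with statistical guarantees, in [8]. That an NP oracle can remove the error of a randomised algorithm is due to Lautemann [13] and Zachos and Heller [23]. Certificates for approximate counts are studied in [14], and lower bounds on the number of solver calls in [7]. Approximation of volumes by first-order formulae is studied in [12, 4].

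Our combinatorial tools come from circuit complexity. Lemma 3 is a variant of the constructions of Ajtai [1], O'Donnell and Wimmer [17], and Amano [2]. Viola proved a logarithmic lower bound on the bottom fan-in of small depth-3 circuits for approximate majority [21]. He also used the switching lemma to show that randomness saves depth for inverse-polylogarithmic gaps [22]. These are the closest precedents for the lower bounds in Theorems 7 and 9. The statistical bound $\Theta(1/\epsilon)$ is essentially known for Boolean counting [20, 6], and we include it as a baseline. To our knowledge, the bound for guaranteed enclosures and the rates for quantified queries are new.

## 2 Probabilistic Reachability by δ-Queries

Let $B$ be the set of parameter values for which a hybrid system reaches its unsafe region. For a box $\rho$ of random parameters, [19] defines sentences $\phi(\rho)$ and $\phi^C(\rho)$. Write $Z$ for the domain of the nondeterministic parameters. The soundness of ProbReach rests on the following property:

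**(S)** $\phi(\rho)$ is true if $\rho\times Z$ meets $B$, and $\phi^C(\rho)$ is true if $\rho\times Z$ meets the complement of $B$.

Our lower bounds already hold for very simple systems. Let $d\ge1$, $o\ge0$, and let $g:[0,1]^{o+d}\to[0,1]$ be computable. The system $\mathcal H_g$ has one mode, time bound 1, unsafe region $\xi\ge1$, and flow
$$\dot\xi=1+g(z,\lambda)-\lambda_0,\qquad \xi(0)=0 .$$
Here $z\in[0,1]^o$ is nondeterministic and $(\lambda_0,\lambda)$ is uniform on $[0,1]^{1+d}$. The reachability probability is
$$P_g(z)=\int_{[0,1]^d}g(z,\lambda)\,d\lambda .$$
We consider two classes of computable functions $g$:

- $\mathcal C^r$, for an integer $r\ge1$: all partial derivatives of orders $1,\dots,r$ are continuous and bounded by 1 in absolute value;
- $\mathcal L(d,L)$: $o=0$ and $g$ is $L$-Lipschitz in the maximum norm.

**Definition 1.** A *term with $m$ copies* is a function $T(u)=F(u,y_1,\dots,y_m)$, where $y_i=g(a_i(u,y_1,\dots,y_{i-1}))$ and $F,a_1,\dots,a_m$ are computable functions independent of $g$. A *$\Sigma_j$ query* is a sentence
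$$\exists u_1\,\forall u_2\,\exists u_3\cdots:\ T(u_1,\dots,u_j)\ge0$$
together with a rational $\delta\in(0,1)$ and an integer $\beta\ge1$. Each block $u_i$ is a possibly empty tuple of Boolean variables and variables in $[0,1]$. For every $g$ in the class, moving all real variables by at most $2^{-\beta}$ must change $T$ by at most $\delta/2$. The *size* of the query is $1+m+b$, where $b$ counts one bit per Boolean variable and $\beta$ bits per real variable.

The solver may answer **unsat** only if the sentence is false. It may answer **δ-sat**, with a witness $u_1$, only if the rest of the sentence holds at $u_1$ after $T\ge0$ is weakened to $T\ge-\delta$. Any answer that obeys these rules is *legal*.

Conjunctions and disjunctions are expressed by min and max. Inner quantifiers over time and state, including the universal one in $\phi^C$, do not affect the arguments of $g$ and can be absorbed into $F$. Hence, for $\mathcal H_g$, both $\phi(\rho)$ and $\phi^C(\rho)$ are $\Sigma_1$ queries with one copy.

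**Definition 2.** An *algorithm* knows the class of $g$, learns about $g$ only through adaptively chosen queries, and outputs an interval. The interval is *valid* if it contains $P_g(z)$ for every $z$. It is *$\epsilon$-tight* if its length is at most $\max P_g-\min P_g+\epsilon$. An algorithm of accuracy $\epsilon$ is

- *deterministic* if it uses no coins and its output is always valid and $\epsilon$-tight;
- *guaranteed* if its output is valid on every run, and $\epsilon$-tight with probability at least $2/3$;
- *statistical* if its output is valid and $\epsilon$-tight with probability at least $2/3$.

These conditions must hold for every $g$ in the class and every solver that gives legal answers. The *cost* is the worst-case total size of the queries. The *copy count* is the worst-case total number of copies.

The solver may use a formula for $g$ in any way it likes. Only the algorithm that calls it treats the model as a black box, as ProbReach does. When $o=0$, a guaranteed algorithm can recognise a tight output. Repeating it until one appears therefore solves the enclosure problem of [19], at no more than $3/2$ times the cost in expectation.

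## 3 Validated Counting Procedure

Write $|x|$ for the number of ones in $x\in\{0,1\}^N$. Given a rational threshold $\theta$ and a rational gap $\gamma\in(0,1]$, call $x$ *light* if $|x|/N\le\theta$ and *heavy* if $|x|/N\ge\theta+\gamma$.

A *monotone $\Sigma_j$ formula of width $w$* consists of $j$ alternating blocks of Boolean indices, the first existential, followed by a conjunction or disjunction of $w$ entries. Each entry is a constant or a bit of $x$, selected as a function of the indices. The size of the formula is $w$ plus the number of index bits.

**Lemma 3.** *Fix $j\ge1$ and let $R\ge2$ be an integer.*

*(a) One can sample a monotone $\Sigma_j$ formula of size $O((\log R/\gamma)^{1/j}+\log R)$ that is false on each heavy string with probability at most $e^{-R}$, and true on each light string with probability at most $1/R$.*

*(b) If $R\ge2N$, one can sample a formula of the same size that is always true on all heavy strings, and true on each light string with probability at most $2/R$.*

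*(c) If $j\ge2$, one can compute a monotone $\Sigma_j$ formula of size $O((\log(2N)/\gamma)^{1/(j-1)}+\log(2N))$ that is true on all heavy strings and false on all light ones.*

All proofs are collected in Appendix A.

Let $\chi_1,\dots,\chi_N$ be sentences of a common form, for example $\phi(\rho_1),\dots,\phi(\rho_N)$. Let $x$ record which of them are true, and let $x^\delta$ record which have a true δ-weakening. Substituting the sentences into a monotone formula $\Phi$ of width $w$ gives one sentence with $w$ instances of the common form. Boolean indices are not weakened. Therefore **unsat** implies $\Phi(x)=0$, and **δ-sat** implies $\Phi(x^\delta)=1$.

```
Algorithm 1: Validated counting
input: sentences χ_1,…,χ_N; δ; precision γ; failure probability ζ
I = ⌈log_{3/2}(1/γ)⌉;  R = max(2N, ⌈2I/ζ⌉);  lo = 0;  hi = 1
repeat I times
    Δ = (hi − lo)/3
    draw Φ from Lemma 3(b) with j = 1, threshold lo + Δ and gap Δ
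    if Φ(χ_1,…,χ_N) is unsat then hi = hi − Δ else lo = lo + Δ
return hi
```

**Proposition 4.** *Let $\gamma,\zeta\in(0,1/2]$. The output $U$ of Algorithm 1 always satisfies $U\ge|x|/N$. With probability at least $1-\zeta$ it also satisfies $U\le|x^\delta|/N+\gamma$. The formulae have total size $O(\gamma^{-1}\log(N/(\gamma\zeta)))$. If the two inequalities need only hold together with probability $5/6$, total size $O(1/\gamma)$ suffices.*

An unlucky draw can loosen the bound but cannot invalidate it. The procedure can therefore be run on top of ProbReach.

**Theorem 5.** *Consider a hybrid system with a bounded parameter domain, computable box probabilities and property (S). Stop ProbReach when its undecided boxes have probability $u>0$, and subdivide these into $n$ boxes. Fix $\delta$, and let $v$ be the total probability of the new boxes on which the δ-weakenings of $\phi$ and $\phi^C$ both hold.*

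*For every $\gamma\in(0,1/2]$, one can compute an enclosure that is always valid and, with probability at least $2/3$, has length at most $v+\gamma u$. This takes $O(\log(1/\gamma))$ further calls, containing $O(\gamma^{-1}\log(n/\gamma))$ instances of $\phi$ and $\phi^C$ in total.*

For example, suppose $K$ calls leave $u=O(K^{-s})$, and polynomially many boxes give $v=O(K^{-s-1})$. Then $\gamma=1/K$ yields length $O(K^{-s-1})$ from $O(K\log K)$ instances.

*Remark 6.* Parts (b) and (c) of Lemma 3 use model-independent lookup tables that are checked by exhaustive search. Definition 2 does not charge for them. At the price of $\gamma^{-2}$ in place of $\gamma^{-1}$, Algorithm 1 can instead use an explicit test in the style of [13]. Draw $a_1,\dots,a_w$ uniformly from $\mathbb Z_N$, and ask whether some shift $i\in\mathbb Z_N$ makes at least $(\theta+\gamma)w$ of the sentences $\chi_{i+a_k}$ true. By averaging over $i$, this holds for every heavy string and every draw. By Hoeffding's inequality, it holds for a given light string with probability at most $Ne^{-2\gamma^2w}$.

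## 4 The Cost of Computing δ-Reachability Probability

### 4.1 Existential queries

We first count only copies, so variables and precision are free. The factor $\log n$ in Theorem 5 grows linearly with the dimension. The next theorem shows that this growth is unavoidable.

**Theorem 7.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $L\ge64d^2$ and $L^{-d/8}\le\epsilon\le\epsilon_0$. The least copy count of an algorithm for $\mathcal L(d,L)$ with $\Sigma_1$ queries and accuracy $\epsilon$ is*

1. *at least $\frac12(L/8d)^d$ for deterministic algorithms;*
2. *$\Theta(d\log L/\epsilon)$ for guaranteed algorithms;*
3. *$\Theta(1/\epsilon)$ for statistical algorithms.*

*The implied constants are absolute.*

For the lower bound in part 2, we encode models by bit strings. The models compatible with one run then include all solutions of a CNF with short clauses. A guaranteed algorithm must be correct on all of them, including those that are extremely unlikely to produce that run. The following lemma limits how quickly such a set can vanish as the density of ones changes. Here $\mu_p$ is the law of independent bits with mean $p$.

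**Lemma 8.** *Let $W\ne\emptyset$ be the solution set of a CNF with at most $m\ge1$ literals per clause, and let $h(p)=-\ln\mu_p(W)$. For $p\in[1/4,3/4]$,*
$$h(p)\le h(1/2)\,e^{14m|p-1/2|}.$$

### 4.2 Alternating queries

With two or more blocks, bits must be charged as well. Otherwise a query could guess a whole table of values of $g$ and check it with one universally quantified copy.

**Theorem 9.** *Fix $d,r,j\ge1$ and $o\ge0$. There are constants $c,C>0$ such that, for all small $\epsilon$, the least cost $Q$ of an algorithm for $\mathcal C^r$ with $\Sigma_j$ queries and accuracy $\epsilon$ satisfies*
$$c\,\epsilon^{-\alpha}\le Q\le C\,\epsilon^{-\alpha}\log^2(1/\epsilon),$$
*where*
$$\alpha=\frac{d}{j(r+d)-d}\quad\text{(deterministic)},\qquad \alpha=\frac{d}{j(r+d)}\quad\text{(guaranteed or statistical)}.$$

| Access to the model | Deterministic | Guaranteed | Statistical |
|---|---|---|---|
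| Point evaluations (classical) | $d/r$ | $d/r$ | $2d/(2r+d)$ |
| $\exists$ queries | $d/r$ | $d/(r+d)$ | $d/(r+d)$ |
| $\exists\forall$ queries | $d/(2r+d)$ | $d/(2r+2d)$ | $d/(2r+2d)$ |

*Table 1. The exponent $\alpha$. With point evaluations, coins do not help a guaranteed algorithm, since it can never exclude an unsampled bump.*

Theorem 9 has three consequences for the approach of [19].

First, take $r=1$ and $o=0$, and run ProbReach with $\delta$ proportional to the box side $\ell$. Undecided boxes lie within $O(\ell)$ of the graph of $g$. There are thus $O(\ell^{-d})$ of them, of total volume $O(\ell)$, and the cost is $O(\epsilon^{-d}\log(1/\epsilon))$. No splitting strategy, use of witnesses or existential encoding improves this exponent deterministically.

Second, no fixed number of quantifier blocks gives a cost polynomial in $\log(1/\epsilon)$. The bound $NP^{(\Sigma_2^P)^C}$ of [19] does not track the dependence on $\epsilon$. For black-box terms it cannot be read as polynomial in the number of digits.

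Third, on this family, a fixed number of nondeterministic parameters does not change the exponent. The whole range of probabilities is enclosed with excess length at most $\epsilon$.

## 5 Conclusions and Future Work

We have found the optimal exponents for enclosing the reachability probabilities of the black-box systems $\mathcal H_g$ through δ-queries. With existential queries, the exponential dependence on the dimension is forced by determinism. In the regime of Theorem 7, the numerical guarantee alone costs a factor $\Theta(d\log L)$ in the number of copies.

Three questions remain. The first is whether the formulae of Lemma 3(b) can be generated efficiently. The second is whether the logarithmic gap in Theorem 9 can be closed. The third is whether present solvers gain anything in practice from a few large queries in place of many small ones.

## Appendix A: Proofs

### A.1 Counting

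**Proof (Lemma 3).** If there are no heavy strings or no light strings, a constant formula works. So assume $0\le\theta\le1-\gamma$.

(a) Put
$$\Lambda=\lceil\ln(2R^2)\rceil,\qquad w=\max\{2,\lceil(2\Lambda/\gamma)^{1/j}\rceil\},\qquad \kappa_i=\Lambda w^{i-j}.$$
Then $\kappa_0\le\gamma/2$ and $\kappa_j=\Lambda$. For $0\le i<j$, call the heavy strings *favoured* at stage $i$ if $j-1-i$ is even, and the light strings otherwise. We build a random formula $E_i$ and a number $a_i\in[1/16,1/2]$ such that $E_i$ is true with probability at least $a_i$ on each favoured string, and at most $a_ie^{-\kappa_i}$ on each string of the other kind.

Let $E_0$ be true with probability $1/4$ and false with probability $1/2$. With the remaining probability $1/4$, let it be a uniformly chosen bit of $x$, negated if $j$ is even. For some $q\in[\gamma,1]$, this literal holds with probability at least $q$ on favoured strings and at most $q-\gamma$ on the others. Take $a_0=(1+q)/4$, and note that $a_0-\gamma/4\le a_0(1-\gamma/2)\le a_0e^{-\kappa_0}$.

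Given $E_i$ with $i<j-1$, put $y=a_i^we^{-\kappa_{i+1}}\le1/4$. Choose an integer $n_i$ with $1\le yn_i\le2$. Using independent copies of $E_i$, set
$$E_{i+1}=\neg\bigvee_{1}^{n_i}\bigwedge_{1}^{w}E_i,\qquad a_{i+1}=(1-y)^{n_i}\in[1/16,1/e].$$
On the strings favoured at stage $i+1$, this formula is true with probability at least $a_{i+1}$. On the others, Bernoulli's inequality bounds the probability by
$$(1-ye^{\kappa_{i+1}})^{n_i}\le\bigl(1-y(1+\kappa_{i+1})\bigr)^{n_i}\le a_{i+1}^{1+\kappa_{i+1}}\le a_{i+1}e^{-\kappa_{i+1}}.$$

Finally, choose $n$ with $R\le na_{j-1}^w\le2R$, and let $\Phi=\bigvee_1^n\bigwedge_1^wE_{j-1}$, again with independent copies. A heavy string is rejected with probability at most $e^{-R}$. A light string is accepted with probability at most $2Re^{-\Lambda}\le1/R$.

Push the negations down to the leaves, where every bit becomes positive. After merging adjacent gates of the same type, there are $j$ alternating layers above a bottom gate of fan-in $w$. The logarithms of $n$ and of the $n_i$ are $O(w+\Lambda)$, which gives the size bound.

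(b) Some heavy string is rejected with probability at most $2^Ne^{-2N}\le1/2$. Resample until none is rejected. This conditioning at most doubles the probability of any event.

(c) Apply (b) to the complemented string $\bar x$, with $j-1$ blocks, $R=4N$ and threshold $1-\theta-\gamma$. The formula $\neg\Phi(\bar x)$ is monotone in $x$ and begins with a universal block. It rejects all light $x$, and accepts each heavy $x$ with probability at least $1/2$. A disjunction of $N+1$ independent copies accepts all heavy strings with probability at least $1/2$. Exhaustive search finds such a disjunction. ∎

**Proof (Proposition 4).** Each round multiplies $hi-lo$ by $2/3$. An **unsat** answer shows that $x$ is not heavy, so $|x|/N\le hi$ always holds. Except with probability $2/R$ per round, $\Phi$ does not accept $x^\delta$ when $x^\delta$ is light. Outside these events, $lo\le|x^\delta|/N$ is preserved. This gives both inequalities. Round $i$ has size $O((3/2)^i\log R)$, and these sizes sum to $O(\gamma^{-1}\log R)$.

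For the last claim, use Lemma 3(a) with $R_i=24\cdot2^{I-i}$ in round $i$. The failure probability is at most $\sum_i2/R_i\le1/6$. The total size is $O(\sum_i(I-i+1)(3/2)^i)=O(1/\gamma)$. ∎

**Proof (Theorem 5).** By rounding, form a list of $N=O(n/\gamma)$ of the new boxes, with repetitions, in which the frequency of every set of boxes is within $\gamma/8$ of its conditional probability. Run Algorithm 1 on this list for $\phi$ and for $\phi^C$, with precision $\gamma/8$ and $\zeta=1/6$. Call the outputs $U_1$ and $U_2$.

By (S), for every $z$, the conditional probability of reaching the unsafe region lies in
$$[\,1-U_2-\gamma/8,\ U_1+\gamma/8\,].$$
Let $f_1$ and $f_2$ be the frequencies of the boxes on which the respective weakenings hold. With probability at least $2/3$, the length of the interval is at most
$$f_1+f_2-1+\gamma/2\le v/u+5\gamma/8 .$$
Multiply by $u$ and add the probability of the boxes already shown to be unsafe. Rounding each endpoint outwards by at most $\gamma u/8$ gives the enclosure. ∎

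**Means of real values.** Let $f$ be a term with $O(1)$ copies that maps a set of $n$ points into $[0,1]$, and let $\bar f$ be its mean. The *unary encoding* of $f$ at resolution $J$ consists of the $N=nJ$ sentences $f(a)-k/J\ge0$, for all points $a$ and $0\le k<J$. For $\delta\le1/J$,
$$\bar f\le|x|/N\le|x^\delta|/N\le\bar f+2/J.\tag{1}$$
Apply Proposition 4 to $f$ and to $1-f$, with $J=\lceil8/\gamma\rceil$ and precision $\gamma/4$. This gives:

**(M)** With $O(\gamma^{-1}\log(n/(\gamma\zeta)))$ copies, one obtains an interval that always contains $\bar f$ and has length at most $\gamma$ with probability at least $1-\zeta$. With $O(1/\gamma)$ copies, one obtains an interval that has both properties with probability at least $2/3$.

### A.2 Hard families and decision lists

An *$(N,\eta)$-family* is a set of models $g_x$, indexed by $x\in\{0,1\}^N$, with two properties. The value of $g_x$ at any given point depends on at most one bit of $x$, and $P_{g_x}(z)=\eta|x|/N$ for all $z$.

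Fix such a family and a query with $m$ copies. Restrict each real variable to the midpoints of $2^\beta$ equal subintervals. This leaves $2^b$ *grid assignments*. For each of them, let $D_u(x)=1$ if $T(u)\ge-\delta/2$ for the model $g_x$, and $D_u(x)=0$ otherwise. Evaluating the copies in order shows that $D_u$ has a decision tree of depth at most $m$. For $i<j$, define $D_{u_1,\dots,u_i}$ by applying the remaining quantifiers over the grid.

Rounding to the grid changes $T$, and hence every nested maximum or minimum of $T$, by at most $\delta/2$. Therefore:

- a grid witness $u_1$ is legal for $g_x$ if $D_{u_1}(x)=1$;
- **unsat** is legal for $g_x$ if $D_{u_1}(x)=0$ for all grid points $u_1$.

The *ordered solver* returns the first grid witness with $D_{u_1}(x)=1$, and **unsat** if there is none.

Fix the coins of an algorithm. A *run* is the sequence of answers it receives. Consider the finitely many runs that the ordered solver produces as $x$ varies. Order them lexicographically, with **unsat** after all witnesses. For a run $\tau$, let $A_\tau$ be the conjunction of the functions $D_{u_1}$ over the witnesses in $\tau$. Then:

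**(D)** The run on $g_x$ is the first $\tau$ with $A_\tau(x)=1$.

Indeed, the actual run satisfies its own condition. An earlier run first differs from it by giving an earlier witness to the same query, and that witness has $D_{u_1}(x)=0$. This is the standard passage from oracle computations to decision lists; see [10]. For $\Sigma_1$ queries, the decision-tree depth of $A_\tau$ is at most the copy count.

**Lemma 10.** *For each $x\in\{0,1\}^n$, let $\tau(x)$ be the first index with $A_\tau(x)=1$. Suppose this index always exists and every $A_\tau$ has a decision tree of depth at most $t$.*

*(i) There are $x,x'$ with $\tau(x)=\tau(x')$ and $|x|-|x'|\ge n-t$.*

*(ii) If some function of $\tau(x)$ equals the parity of $|x|$ for at least $9/10$ of all $x$, then $n\le5t/2$.*

*Proof.* (i) Take an accepting path of the first $A_\tau$ that is not identically zero. Complete it once with ones and once with zeros.

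(ii) Suppose $x,x'$ differ in one bit and $\tau(x)<\tau(x')$. Then $A_{\tau(x)}$ distinguishes them, so its tree reads that bit on input $x$. Hence at most $t2^n$ edges of the cube join strings with different indices. On the other hand, the parity is correct at both ends of at least $n2^{n-1}-n2^n/10=\frac25n2^n$ edges, and each such edge joins different indices. ∎

We also use the following observation. If $\epsilon<\eta/N$, then a valid $\epsilon$-tight interval determines $|x|$. Repeat a statistical algorithm a constant number of times against the ordered solver, take a majority vote, and fix the coins by averaging. This gives:

**(P)** If $\epsilon<\eta/N$, a statistical algorithm yields a coin-free procedure that finds the parity of $|x|$ for at least $99/100$ of all $x$. Its cost and copy count grow by at most an absolute factor.

### A.3 Existential queries

**Proof (Lemma 8).** We use a biased form of the argument of Paturi, Pudlák and Zane [18]. For $x\in W$, let $s(x)$ be the number of single-bit changes that take $x$ out of $W$.

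Assign the variables in a uniformly random order. If the current variable occurs in a clause whose other literals are already false, set it to satisfy the first such clause and call it *forced*. Otherwise, set it to 1 with probability $p$.

While the assignment agrees with some $x\in W$, forced values also agree with $x$. For a fixed order, the probability of producing $x$ is therefore at least $\mu_p(x)(4/3)^k$, where $k$ is the number of variables forced along $x$.

Each bit counted by $s(x)$ supplies the only true literal of some clause. It is forced if it comes last among the variables of that clause, which happens with probability at least $1/m$. Jensen's inequality gives
$$\sum_{x\in W}\mu_p(x)(4/3)^{s(x)/m}\le1 .$$
A second application gives $\mathbb E_{\mu_p}[s\mid W]\le m\,h(p)/\ln(4/3)$.

Differentiating one coordinate at a time, only edges that leave $W$ contribute to the derivative of $\mu_p(W)$. Thus
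$$\Bigl|\frac{d}{dp}\mu_p(W)\Bigr|\le\frac1{\min(p,1-p)}\sum_{x\in W}\mu_p(x)s(x).$$
So $|h'|\le4mh/\ln(4/3)\le14mh$ on $[1/4,3/4]$. Grönwall's inequality completes the proof. ∎

**Proof (Theorem 7).** Take $\epsilon_0\le1/10$. Put $M=\lfloor L/4d\rfloor$ and $N=M^d$. The hypotheses give $M\ge L/8d\ge\sqrt L$, and hence $N\ge L^{d/2}\ge\epsilon^{-4}$.

Divide the cube into $N$ equal cells. Let $O_x$ be the union of the open cells whose bit is 1, and set
$$g_x(\lambda)=\min\{1,\ 4dM\operatorname{dist}_\infty(\lambda,\mathbb R^d\setminus O_x)\}.$$
These functions form an $(N,\eta)$-family in $\mathcal L(d,L)$ with $\eta\ge(1-\frac1{2d})^d\ge\frac12$. Let $m$ be an upper bound on the copy count.

*Deterministic lower bound.* By (D) and Lemma 10(i), two strings whose weights differ by at least $N-m$ receive the same interval. So $\epsilon\ge\eta(N-m)/N$, and $m\ge N/2$.

*Statistical lower bound.* Form $N'=\lfloor1/(5\epsilon)\rfloor$ groups of $\lfloor N/N'\rfloor$ cells. Give each group a single bit, and set the remaining cells to zero. This is an $(N',\eta')$-family with $\eta'\ge1/4$, so $\epsilon<\eta'/N'$. Now (P), (D) and Lemma 10(ii) give $m=\Omega(N')$.

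*Guaranteed lower bound.* Suppose the copy count is at most $m=\lfloor\ln N/(200\epsilon)\rfloor$. For small $\epsilon_0$ we have $m\ge1$.

We choose a solver with few possible answers. For a query with $m'$ copies, an accepting path of a tree $D_u$ is a partial assignment of at most $m'$ bits. There are at most $(2N+1)^{m'}$ such assignments. To each one that occurs, attach one grid point $u$ for which it is an accepting path. The solver returns the point attached to the first assignment that agrees with $x$, and **unsat** if there is none.

These answers are legal. As $x$ varies, the query receives at most $(4N)^{m'}$ different answers. This also holds for $m'=0$, when the answer does not depend on $x$. For fixed coins there are consequently at most $(4N)^m$ runs.

Fix coins for which the output is $\epsilon$-tight on at least $2/3$ of the strings. Some run $\tau$ with a tight output then occurs on a fraction at least $\frac23(4N)^{-m}$ of them. Let $W$ be the set of all $x$ such that

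- $D_u(x)=1$ for each witness $u$ in $\tau$;
- $D_u(x)=0$ for every grid point $u$ of every query answered **unsat** in $\tau$.

Each condition has a decision tree of depth at most $m$. So $W$ is the solution set of a CNF with at most $m$ literals per clause. It contains every string that produces $\tau$, and therefore
$$h(1/2)\le(m+1)\ln(4N).$$

For every $x\in W$, the run $\tau$ is legal for $g_x$. Since the algorithm is guaranteed, its output on $\tau$ contains $\eta|x|/N$. All densities $|x|/N$ with $x\in W$ thus lie in one interval of length $2\epsilon$.

One of the points $p=\frac12\pm2\epsilon$ is at distance at least $\epsilon$ from this interval. Hoeffding's inequality gives $h(p)\ge2\epsilon^2N$. By Lemma 8,
$$2\epsilon^2N\le(m+1)\ln(4N)\,e^{28m\epsilon}.$$
Multiplying by $\epsilon$ and using $\epsilon\ge N^{-1/4}$, we obtain
$$2N^{1/4}\le\Bigl(\frac{\ln N}{200}+1\Bigr)\ln(4N)\,N^{0.14}.$$
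This is false for small $\epsilon_0$, because $N\ge\epsilon_0^{-4}$. The copy count therefore exceeds $\ln N/(200\epsilon)\ge d\ln L/(400\epsilon)$.

*Upper bounds.* For $i\ge0$, divide the cube into cells of side $2^{-i}/\lceil L\rceil$. Let $g_i$ equal, on each cell, the value of $g$ at its centre. Put $g_{-1}=1/2$. Then $|g-g_i|\le2^{-i-1}$ and $|g_i-g_{i-1}|\le2^{-i-1}$ for $i\ge0$. Let $I$ be least with $2^{-I}\le\epsilon/2$.

For a statistical algorithm, apply the second part of (M) to $g_I$ with $\gamma=\epsilon/2$. Widen the result by $2^{-I-1}$ on each side.

For a guaranteed algorithm, apply the first part of (M) to each function $f_i=\frac12+2^i(g_i-g_{i-1})$, $0\le i\le I$, with
$$\gamma_i=\epsilon2^{i/2}/8,\qquad \zeta_i=2^{-i}/6 .$$
Since $\int g_I=\frac12+\sum_i2^{-i}(\bar f_i-\frac12)$, we obtain an enclosure of $P_g$ that is always valid. With probability at least $2/3$, its length is at most $\sum_i2^{-i}\gamma_i+2^{-I}\le\epsilon$. The copy count is
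$$O\Bigl(\sum_i\frac{2^{-i/2}}{\epsilon}\bigl(d\log L+di+\log(1/\epsilon)\bigr)\Bigr)=O\Bigl(\frac{d\log L}{\epsilon}\Bigr),$$
because $\log(1/\epsilon)\le\frac d8\log L$. ∎

### A.4 Alternating queries

We use Håstad's switching lemma [11] in the following form [16, Section 4.4]. Let a function have a DNF or CNF of width $t$. Independently leave each variable free with probability $q\le1/5$, and otherwise give it a uniform value. Then the restricted function has decision-tree depth at least $k$ with probability at most $(5qt)^k$.

**Proof (Theorem 9, lower bounds).** Let $\omega(v)=c_0\prod_i(v_i(1-v_i))^{r+1}$ on $[0,1]^d$, and $\omega=0$ elsewhere. Choose the rational $c_0>0$ so that $\omega$ and its derivatives up to order $r$ are bounded by 1. For $N=M^d$, the functions
$$g_x(z,\lambda)=M^{-r}\sum_{a\in\{0,\dots,M-1\}^d}x_a\,\omega(M\lambda-a)$$
form an $(N,\eta)$-family in $\mathcal C^r$ with $\eta=N^{-r/d}\int\omega$.

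Let the integer $Q\ge1$ bound the cost. In the statistical case, first multiply $Q$ by the absolute factor in (P). Put
$$t=2Q+j+10,\qquad \pi=(10t)^{-(j-1)} .$$
Let $N$ be the least $d$-th power with $\pi N\ge100t$, so that $N=O(Q^j)$. In the statistical case, suppose that $\epsilon<\eta/N$ and pass to the procedure of (P). In both cases we now have a coin-free procedure of cost at most $Q$, to which (D) applies.

We claim that a random restriction leaving each bit free with probability $\pi$ gives every $A_\tau$ depth at most $t$, except with probability $2^{-10}$. For $j=1$ this holds without any restriction, so let $j\ge2$.

A query of size $1+m+b$ has at most $2^b+1\le2^{1+m+b}$ answers. Hence there are at most $2^Q$ runs. For $2\le i\le j$, assign level $j-i$ to the functions $D_{u_1,\dots,u_i}$ of all queries in these runs. Assign level $j-1$ to the functions $A_\tau$. Each $A_\tau$ is a conjunction of functions of level $j-2$, because the second block is universal.

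Level-0 functions have depth at most $Q\le t$. Every other function is a conjunction or disjunction of functions one level below. There are at most $j2^Q$ functions of positive level per run, and so at most $j4^Q$ in all.

Apply $j-1$ successive restrictions, each with $q=1/(10t)$. If all functions of level $i-1$ have depth at most $t$, then those of level $i$ have DNFs or CNFs of width $t$. The $i$-th restriction gives each of these depth at most $t$, except with probability $2^{-t}$. The total failure probability is at most $j4^Q2^{-t}\le2^{-10}$, which proves the claim.

By Chebyshev's inequality, the number $n$ of free bits satisfies $n\ge\pi N/2\ge50t$, except with probability $1/25$. In the statistical case, Markov's inequality shows that the parity is correct on at least $9/10$ of the restricted cube, except with probability $1/10$. Fix a restriction that avoids all these failures.

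In the deterministic case, Lemma 10(i) gives
$$\epsilon\ge\eta\,\frac{n-t}{N}\ge\frac{\eta\pi}{4}=\Omega\bigl(Q^{-jr/d-(j-1)}\bigr).$$
In the statistical case, Lemma 10(ii) contradicts $n\ge50t$. Therefore
$$\epsilon\ge\eta/N=\Omega\bigl(Q^{-j(r+d)/d}\bigr).$$
Solving for $Q$ gives both bounds. Every guaranteed algorithm is statistical, so the second bound covers guaranteed algorithms too. ∎

The upper bounds use a real-valued form of the usual small-depth circuits for addition.

**Lemma 11.** *Fix $j$. Let $S$ be a sum of $K$ terms, each with one copy and bounded by a constant, and let $\sigma\in(0,1/2]$. There is an expression $\hat S=\max\min\cdots T$, with $j$ blocks of Boolean variables and size $O(K^{1/j}\log(K/\sigma))$, such that $|\hat S-S|\le\sigma$.*

*Proof.* Pad the sum to $w^j$ terms, where $w=\lceil K^{1/j}\rceil$. If $S=S_1+\dots+S_w$, then
$$S=\max_{c\in\mathbb R^w}\ \min_{k}\Bigl(\sum_ic_i+w(S_k-c_k)\Bigr).$$
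Indeed, the average over $k$ is always $S$, and all entries equal $S$ when $c_k=S_k$ for every $k$. The same identity holds with max and min exchanged. Restricting each $c_k$ to the multiples of $\nu$ in the range of the partial sums changes either value by at most $2w\nu$.

A sum of $w$ terms needs one empty block. Given expressions with $i-1$ blocks for sums of $w^{i-1}$ terms, substitute for $S_k$ the one whose first block has the same type as $k$. The two blocks merge, which gives an expression with $i$ blocks for a sum of $w^i$ terms. There are still only $w$ copies, since their arguments may depend on $k$.

Each substitution multiplies the previous error by $w$ and adds at most $2w\nu$. So $\nu=\sigma/(2jw^j)$ suffices, and each block has $O(w\log(K/\sigma))$ bits. ∎

**Proof (Theorem 9, upper bounds).** Put $\sigma=1/\lceil22/\epsilon\rceil$. Choose rational grids $G\subset[0,1]^d$ and $Z'\subset[0,1]^o$, of size polynomial in $1/\epsilon$, with two properties:

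- the mean $\tilde P(z)$ of $g(z,\cdot)$ over $G$ is within $\sigma$ of $P_g(z)$;
- each $z$ has some $z'\in Z'$ with $|P_g(z)-P_g(z')|\le\sigma$.

The bound on the first derivatives lets us choose these grids independently of $g$.

Divide $[0,1]^d$ into $M^d$ cubes, where $M$ is chosen below. On each cube, let $\Pi g$ be the tensor Lagrange interpolant in $\lambda$ at $r^d$ equally spaced rational nodes. The operator $\Pi$ has bounded norm and reproduces polynomials of degree below $r$. Taylor's theorem therefore gives $|g-\Pi g|\le H/2$, with $H=C_1M^{-r}$ for a rational constant $C_1$. Hence
$$f=\tfrac12+(g-\Pi g)/H\in[0,1],\qquad \tilde P(z)=S(z)+H\bar f(z).$$
Here $f$ has $O(1)$ copies and $\bar f$ is its mean over $G$. The function $S$ is the mean of $\Pi g-H/2$ over $G$. It is a sum of $K=(rM)^d$ bounded terms with one copy each.

*A threshold test.* Put $\gamma=\min(1,\sigma/H)$, $J=\lceil1/\gamma\rceil$ and $\delta=\min(\sigma,1/J)$. For a threshold $\theta$, ask
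$$\exists z\in Z'\ \exists c:\quad \hat S(z)-c+\sigma\ge0\ \wedge\ \Phi_c(z).\tag{2}$$
The variable $c$ ranges over the multiples of $\sigma$ in $[-H-\sigma,1]$, and $\hat S$ comes from Lemma 11. The formula $\Phi_c(z)$ comes from Lemma 3, applied to the unary encoding of $f(z,\cdot)$ on $G$. Its gap is $\gamma$, and its heavy strings are those of density at least $(\theta-c-\sigma)/H$. We use part (b) for guaranteed algorithms, and part (c) for deterministic algorithms with $j\ge2$. Merging the two quantifier prefixes makes (2) a $\Sigma_j$ query.

Suppose $\tilde P(z)\ge\theta$ for some $z\in Z'$. Choose $c$ with $c\le S(z)<c+\sigma$. The first conjunct holds, and by (1) the encoded string is heavy. So (2) is true. Thus **unsat** always implies
$$\max_{Z'}\tilde P<\theta.\tag{3}$$

Call the test *successful* if no $\Phi_c$ accepts a light string $x^\delta$ arising from some $z\in Z'$. With Lemma 3(c), the test is always successful. With Lemma 3(b), there are polynomially many pairs $(z,c)$. So a value of $R$ polynomial in $1/\epsilon$ makes all $O(\log(1/\epsilon))$ tests below successful with probability at least $2/3$.

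Suppose a successful test returns **δ-sat** at $(z,c)$. The first conjunct gives $S(z)\ge c-3\sigma$. The second, together with (1), gives $H\bar f(z)>\theta-c-\sigma-3\gamma H\ge\theta-c-4\sigma$. Hence
$$\max_{Z'}\tilde P>\theta-7\sigma.\tag{4}$$

For deterministic algorithms with $j=1$, take $M=\Theta(\epsilon^{-1/r})$ so that $H\le\sigma$. Replace (2) by the query $\exists z\in Z':S(z)+H-\theta\ge0$, with $\delta=\sigma$. It satisfies (3) and (4) and has size $O(\epsilon^{-d/r})$.

*The enclosure.* Bisect over the thresholds $0,\sigma,\dots,1+\sigma$. Inequality (4) holds trivially at the first threshold, and (3) at the last. We obtain a $\theta$ such that $\max_{Z'}\tilde P<\theta+\sigma$ always, and such that (4) holds if the tests succeed. The endpoint $\theta+3\sigma$ is therefore always at least $\max P_g$. If the tests succeed, it is at most $\max P_g+11\sigma$.

Applying the same procedure to $1-g$ gives the lower endpoint. The resulting interval is always valid, and it is $22\sigma$-tight when the tests succeed.

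*The cost.* In the guaranteed case, each query has size
$$O\Bigl(\bigl(M^{d/j}+(M^{-r}/\epsilon)^{1/j}\bigr)\log(1/\epsilon)\Bigr),$$
and we take $M=\lceil\epsilon^{-1/(r+d)}\rceil$. In the deterministic case with $j\ge2$, the exponent $1/j$ of the second summand becomes $1/(j-1)$, and we take $M=\lceil\epsilon^{-j/(j(r+d)-d)}\rceil$. In every case there are $O(\log(1/\epsilon))$ queries, each of size $O(\epsilon^{-\alpha}\log(1/\epsilon))$. ∎
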